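\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Regret Proof for Bandits with Graph-based Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fakcharoenphol and Prompak studied $K$-armed stochastic bandits whose
contexts are the vertices of a line graph or a tree, with reward
distributions that change across only $f$ unknown edges. They gave an
efficient algorithm with regret $\tilde{O}(T^{2/3}K^{1/3}f^{1/3})$ over
$T$ rounds. We prove their theorem from scratch in about a page. The
algorithm moves a fixed amount of weight among interval--arm pairs, and
its analysis needs only the bounds $x/(1+x)\le\ln(1+x)\le x$. It uses no
bandit subroutine, no hierarchy of contexts, and no variance or
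concentration estimate. The same argument gives the stronger rate
$\tilde{O}(\sqrt{KTf})$, which was known through exponential weights.
\end{abstract}

\section{Introduction}

A learner who serves many users can save on exploration if it knows that
linked users tend to behave alike. Fakcharoenphol and Prompak~\cite{FP}
model this by a contextual bandit problem on an $n$-vertex graph. Each
round presents a vertex, and the hidden label of that vertex determines
the reward distributions of $K$ arms. The difficulty of an instance is
measured by its \emph{cutsize} $f$, the number of edges that join
differently labelled vertices.

Their main theorem gives an efficient algorithm with regret
$\tilde{O}(T^{2/3}K^{1/3}f^{1/3})$ on line graphs and trees. We prove it
in the following explicit form.

\begin{theorem}\label{thm:main}
On a line graph or a tree with $n$ vertices and cutsize at most $f$,
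where $f\ge1$, there is an efficient algorithm whose pseudo-regret over
$T$ rounds satisfies
\[
R\;\le\;\min\Bigl\{T,\;2\sqrt{(2f+1)KT\ln(n^2K)}\Bigr\}
\;\le\;\bigl(12\,T^2Kf\ln(n^2K)\bigr)^{1/3}.
\]
\end{theorem}

As in~\cite{FP}, the algorithm has one parameter, which is set using $T$
and $f$. The contexts may be chosen by an adaptive adversary. Nothing is
assumed about the gaps between arms, so the theorem also contains the
$\tilde{O}(\sqrt{KTf})$ bound that~\cite{FP} obtains for constant gaps.
A round takes $O(n^2K)$ arithmetic operations if the algorithm is run as
written, and $O(K\log n)$ with a standard data structure.

The square-root rate is not new; it is due to Herbster, Pasteris, Vitale,
and Pontil~\cite{HPVP}. Our contribution is the proof. Earlier proofs rest
on the regret analysis of Tsallis-INF or of exponential weights, and add a
layer that adapts it to the graph. Here one calculation does both jobs. We
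take the interval specialists of Herbster and Robinson~\cite{HR} and give
them a linear update of the Soft-Bayes type~\cite{OLL}. When an arm with
share $p$ of the weight earns reward $X$, the logarithm of its weight
gains at least $\eta X/(p+\eta)$ before normalization. We play that arm
with probability proportional to $p+\eta$. The denominator then cancels in
expectation, and no second-order term appears.

Section~\ref{sect:prelim} fixes the model. Section~\ref{sect:line} treats
line graphs, and Section~\ref{sect:general} treats trees and general
graphs. Earlier proofs, and the origins of the ideas used here, are
discussed in Section~\ref{sect:related}.

\section{Preliminaries}\label{sect:prelim}

\subsection{Settings}

The learner knows a graph $G$ on the contexts $\{1,\dots,n\}$ and has
$K\ge2$ arms. Each context $v$ has a fixed hidden label $y(v)$. An edge
$uv$ with $y(u)\ne y(v)$ is a \emph{cut edge}. At context $v$, arm $i$ has
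an unknown reward distribution on $[0,1]$ with mean $\mu_i(v)$, and this
distribution depends on $v$ only through $y(v)$. Put
$\mu^*(v)=\max_i\mu_i(v)$, and call any arm that attains the maximum
\emph{best} for $v$.

In round $t$ the learner sees a context $s_t$, which may depend on all
earlier rounds. It plays an arm $I_t$ and receives a fresh sample $X_t$
from the distribution of that arm at $s_t$. The pseudo-regret is
\[
R=\E\sum_{t=1}^T\bigl(\mu^*(s_t)-X_t\bigr),
\]
which is at most $T$. We write $\E_t$ for expectation given $s_t$ and the
earlier rounds.

\subsection{Two bounds on the logarithm}

Since $\ln(1+x)=\int_0^x du/(1+u)$, we have
\begin{equation}\label{eq:log}
\frac{x}{1+x}\le\ln(1+x)\le x\qquad\text{for all }x\ge0.
\end{equation}

\section{An interval algorithm for line graphs and its analysis}
\label{sect:line}

Number the contexts in their order along the line. An \emph{interval} is a
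nonempty set of consecutive contexts. The algorithm has a parameter
$\eta>0$. It keeps a weight $w(J,i)$, initially $1$, for every interval
$J$ and arm $i$. The pair $(J,i)$ is \emph{awake} in round $t$ if
$s_t\in J$. A round has three steps.

\begin{enumerate}
\item Compute each arm's share of the awake weight:
\[
p_i=\frac{W_i}{W},\qquad\text{where}\quad
W_i=\sum_{J\ni s_t}w(J,i)\quad\text{and}\quad W=\sum_{i=1}^K W_i.
\]
\item Play $I_t=i$ with probability $(p_i+\eta)/(1+\eta K)$, and observe
$X_t$.
\item Multiply the awake weights of arm $I_t$ by $1+\eta X_t/p_{I_t}$.
Then divide all awake weights by $1+\eta X_t$.
\end{enumerate}

There are at most $n^2K$ pairs, so a round takes $O(n^2K)$ operations.

\subsection{Analysis of pseudo-regret}\label{sect:analysis}

The weights stay positive. In Step~3 the multiplication adds
$W_{I_t}\cdot\eta X_t/p_{I_t}=\eta X_tW$ to the awake weight, and the
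division brings the awake weight back to $W$. The sum of all weights
therefore never changes, which proves the following.

\begin{lemma}\label{lem:cap}
No weight ever exceeds $n^2K$.
\end{lemma}

On the other hand, regret makes the weights of the correct pairs grow.

\begin{theorem}\label{thm:line}
Suppose that the contexts can be partitioned into at most $m$ intervals
$J$, each having an arm $i_J$ that is best for all of its contexts. Then,
for every $\eta>0$,
\[
R\le\frac{m\ln(n^2K)}{\eta}+\eta KT.
\]
\end{theorem}

\begin{proof}
Let $\Phi_t$ be the value of $\sum_J\ln w(J,i_J)$ after round $t$, where
the sum is over the partition. Then $\Phi_0=0$, and
$\Phi_T\le m\ln(n^2K)$ by Lemma~\ref{lem:cap}.

In round $t$, exactly one interval $J$ of the partition contains $s_t$.
Write $i=i_J$. By Step~3, the bounds~\eqref{eq:log}, and $X_t\le1$,
\[
\Phi_t-\Phi_{t-1}
=\one[I_t=i]\,\ln\Bigl(1+\frac{\eta X_t}{p_i}\Bigr)-\ln(1+\eta X_t)
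\;\ge\;\one[I_t=i]\,\frac{\eta X_t}{p_i+\eta}-\eta X_t.
\]
Arm $i$ is played with probability $(p_i+\eta)/(1+\eta K)$, and its mean
reward is $\mu^*(s_t)\le1$. Hence
\[
\E_t[\Phi_t-\Phi_{t-1}]
\;\ge\;\frac{\eta\,\mu^*(s_t)}{1+\eta K}-\eta\,\E_tX_t
\;\ge\;\eta\bigl(\mu^*(s_t)-\E_tX_t\bigr)-\eta^2K.
\]
Taking expectations and summing over $t$ gives
$m\ln(n^2K)\ge\eta R-\eta^2KT$.
\end{proof}

Choose $\eta=\sqrt{m\ln(n^2K)/(KT)}$. Since $R\le T$ and
$\min\{a,b\}\le(ab^2)^{1/3}$ for $a,b\ge0$, we obtain
\begin{equation}\label{eq:tuned}
R\le\min\Bigl\{T,\;2\sqrt{mKT\ln(n^2K)}\Bigr\}
\le\bigl(4\,T^2Km\ln(n^2K)\bigr)^{1/3}.
\end{equation}
The cut edges of a line graph split it into at most $f+1$ intervals of
constant label. Taking $m=f+1$ proves Theorem~\ref{thm:main} for line
graphs.

\subsection{When the number of contexts is large}\label{sect:fast}

The same algorithm can be run with $O(K\log n)$ operations per round and
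$O(nK)$ stored numbers. The regret proof does not depend on this
subsection.

Fix an arm $i$. Step~3 scales all of its awake weights by a common factor.
Thus $w(J,i)=\prod_{v\in J}a(v)$, where $a(v)$ is the product of these
factors over the past rounds with context $v$. Let $P(J)=w(J,i)$, and let
$F(J)$ and $S(J)$ be the sums of $P$ over the nonempty prefixes and the
nonempty suffixes of $J$, respectively. For $J=\{v\}$ all three equal
$a(v)$. If an interval with triple $(P,F,S)$ is immediately followed by
one with triple $(P',F',S')$, their union has triple
\[
(PP',\;F+PF',\;S'+P'S).
\]
Store the triples in a balanced binary tree with leaves $1,\dots,n$. A
round changes only the leaf $s_t$ and its ancestors. Step~1 needs
$W_i=S([1,s_t])\,F([s_t,n])/a(s_t)$, and each of these two intervals is a
concatenation of $O(\log n)$ stored ones.

\section{General graphs}\label{sect:general}

\subsection{From trees to line graphs}

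Following Herbster, Lever, and Pontil~\cite{HLP}, root the tree and number
its vertices in the order in which a depth-first search first visits them.
This numbering does not use the labels.

\begin{lemma}\label{lem:tree}
If the tree has at most $f$ cut edges, then $\{1,\dots,n\}$ splits into at
most $2f+1$ intervals of constant label.
\end{lemma}

\begin{proof}
The vertices below any edge form an interval. For each cut edge, break the
sequence $1,\dots,n$ at both ends of that interval. Two vertices in the
same piece lie on the same side of every cut edge, so the path between
them contains no cut edge.
\end{proof}

Run the algorithm with this numbering and take $m=2f+1\le3f$
in~\eqref{eq:tuned}. This completes the proof of Theorem~\ref{thm:main}.

The proof of Theorem~\ref{thm:line} needs $i_J$ to be best only at
contexts that occur. For a context sequence fixed in advance, we may
therefore relabel the other vertices freely, and $f$ may be taken to be
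the observable cutsize of~\cite{FP}.

\subsection{Random spanning trees}

On a connected graph, first draw a random spanning tree, as
in~\cite{CGV,FP}. Let $\bar f$ be its expected number of cut edges. For
fixed $\eta$, the bound of Theorem~\ref{thm:line} holds for every tree and
is affine in $m$. Averaging over the tree and then tuning $\eta$
gives~\eqref{eq:tuned} with $m=2\bar f+1$.

\section{Related work}\label{sect:related}

\subsection{Comparison to other proofs}

Fakcharoenphol and Prompak~\cite{FP} run copies of Tsallis-INF on a binary
hierarchy of intervals, replacing a copy by two new ones after a fixed
number of rounds. They count the copies that are started and the copies
that straddle a cut edge, and apply the regret theorem of Zimmert and
Seldin~\cite{ZS} to the rest. The counting is short, but the bandit
analysis lies in the cited theorem. Section~\ref{sect:analysis} replaces
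both parts.

Herbster, Pasteris, Vitale, and Pontil~\cite{HPVP} had already obtained
square-root regret in terms of a resistance-weighted cutsize, even for
adversarial losses. Their algorithm GABA-I keeps implicit weights on all
maps from contexts to arms. Their algorithm GABA-II, which is faster than
ours for large $K$, uses specialists on a binary hierarchy of intervals
and is the closest earlier algorithm. Pasteris, Hicks, and
Mavroudis~\cite[Section~4.1]{PHM} describe a concise route for trees: run
\texttt{Exp4}~\cite{ACFS} with a prior that penalizes cut edges, quote its
regret bound, and compute its probabilities by belief propagation.

Written out in full, each of these three arguments includes the analysis
of exponential weights under bandit feedback. That analysis constructs an
unbiased loss estimator, expands the exponential to second order, and
bounds the second moment of the estimator. Our proof has an exact
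conservation law and the first-order bounds~\eqref{eq:log} in place of
these steps. It also needs neither a dyadic covering nor a prior on
exponentially many policies, so polynomial running time is immediate.

\subsection{Comparison to other weight updates}

The idea of updating only the awake predictors while preserving their
total weight is due to Freund, Schapire, Singer, and Warmuth~\cite{FSSW}.
Herbster and Robinson~\cite{HR} use one such predictor for each interval
and label of a depth-first ordering, for label prediction with full
feedback.

On the awake pairs, Step~3 is the Prod update~\cite{CMS} in the Soft-Bayes
form of Orseau, Lattimore, and Legg~\cite{OLL}, who study prediction under
logarithmic loss. Here the played arm takes the role of the observed
symbol, and the learning rate is $\eta X_t$. For rewards in $\{0,1\}$, the
logarithm of our multiplier equals $-\ln(1-\beta X_t/q)$, where $q$ is the
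probability of the played arm and $\beta=\eta/(1+\eta K)$. Up to scale,
this is the biased reward estimate of Audibert and Bubeck~\cite{AB}. A
denominator of the form $p+\eta$ and an inequality similar
to~\eqref{eq:log} also appear in Neu's analysis of implicit
exploration~\cite{Neu}. Other linear updates for bandits were studied by
Freeman, Pennock, Podimata, and Wortman Vaughan~\cite{FPPW} and by Zimmert
and Marinov~\cite{ZM}, with analyses based on second-moment bounds.

\end{document}
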